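# A Nearly Quartic Lower Bound on Support Graphs for Top-Down PCFG Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PRISM language of Kameya and Sato, every random choice carries a *trial-id*, and an iteration of the graphical EM algorithm takes time proportional to the size of a support graph. For a probabilistic context-free grammar (PCFG) with $N$ non-terminals and a sentence of length $L$, they give the bound $O(N^3L^3)$. We show that, for programs that sample derivations top-down, trial-ids cost almost a further factor of $L$. For a large constant $N$ and a sentence of $L$ distinct words, every support graph that reproduces the expected counts of naive EM for the full grammar has size $\Omega(L^4/\log^4L)$. The expansion order, the trial-ids and the tabulation may all be arbitrary. The exponent is optimal, since size $O(N^3L^4)$ is always attainable. Size $O(N^3L^3)$ is attainable if the grammar has no left recursion or no right recursion.

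## 1 Introduction

Kameya and Sato [8] propose to obtain two things from one logic program. The first is a declarative semantics, in which each ground atom `msw(switch, trial-id, value)` is a random variable. The second is EM learning as fast as the specialized algorithms. For PCFGs their Proposition 1 gives $O(N^3L^3)$ time per sentence, matching the Inside-Outside algorithm.

That analysis uses a parser with no `msw` atoms and transfers the result to a corresponding PRISM program. Their later article [13, Proposition 5.3] supplies the trial-ids from a counter. It states that the resulting program meets all the applicability conditions and still has cubic support graphs.

In this paper we determine the true exponent for programs that sample a derivation top-down, with one fresh trial per node. It is four. The lower bound $\Omega(L^4/\log^4L)$ holds for every expansion order, every way of computing trial-ids from the history, and every support graph on which graphical EM agrees with naive EM. It uses a constant number of non-terminals and a vocabulary of at least $L$ words; the bound of [8] does not depend on the vocabulary. So for these programs the cubic bound cannot be attained, let alone improved. The cubic graph obtained by erasing trial-ids still computes the Inside-Outside values, but it is no longer a logical description of the goal.

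Sec. 2 reviews related work. Sec. 3 defines the programs and proves the upper bounds. Sec. 4 constructs a family of hard parse trees, Sec. 5 derives the lower bound, and Sec. 6 concludes.

## 2 Background

### 2.1 Named choices and anonymous choices

Under the distribution semantics [12], two occurrences of a ground fact are the same random variable. Independent draws therefore need different names. Stochastic logic programs and later PRISM implementations instead make a fresh, anonymous draw at each call. De Raedt and Kimmig [6] survey this distinction under the name of stochastic memoization. Extra arguments are known to hinder tabling in particular programs [4, 11], and Winters et al. [15] report large experimental differences between the two semantics. I know of no earlier lower bound that covers all ways of naming the draws.

One might name each node by its span, which keeps the graph cubic. This violates exclusiveness. For rules $S\to SS$ and $S\to a$ with probabilities $\theta$ and $\theta_a$, the two parses of $aaa$ would have compatible explanations. The goal would then have probability $(2\theta^2-\theta^3)\theta_a^3$ instead of $2\theta^2\theta_a^3$.

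### 2.2 Earlier lower bounds

Lee [10] reduces Boolean matrix multiplication to parsing, and Abboud, Backurs and Vassilevska Williams [1] reduce clique detection to parsing with a fixed grammar. These bounds are conditional. Moreover, no bound on recognition or on computing inside probabilities can exceed $L^3$ for fixed $N$.

We exchange parts of proof trees, a method due to work on monotone circuits [7] and used for decomposable circuits in [3]. It is combined with treewidth in [2, 9]. Our choice of a gate in Sec. 5 is the bramble argument of Seymour and Thomas [14]. The new step is to show that naming, however it is done, adds a dimension to the parsing problem.

### 2.3 The idea of the proof

A trial-id must be chosen before the value of the trial is seen. With rules $Y_a\to Y_aY_c$, a subderivation can run for $\Theta(L)$ steps, in any order, without producing a word. These steps fix a long string $y$ of non-terminals. If two explanations share these steps, so does every explanation assembled from their parts. The graph must therefore keep track of an index into $y$, in addition to the three sentence positions of ordinary parsing.

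## 3 PRISM programs for PCFGs

Grammars are in Chomsky normal form. Each non-terminal $A$ is a switch whose values are the right-hand sides of its rules. A *trial* is a pair $(A,m)$, where $m$ is a trial-id. The *full grammar* contains all rules over its symbols.

**Definition 1.** *A* history *is a finite sequence of node expansions from the start symbol, each recording a node, a trial and a rule. A* strategy *$\nu$ takes a history that has an unexpanded node. It returns such a node, say with label $A$, and a trial $(A,m)$ not yet used. The* run *of $\nu$ on a parse tree $t$ expands each selected node by its rule in $t$. We write $E(t)$ for the set of atoms $\mathtt{msw}(A,m,\alpha)$ that record this run.*

*A program* samples the grammar top-down *if, for some strategy, the explanations of the goal $G_w$ for each sentence $w$ are the sets $E(t)$ with $t$ a parse of $w$.*

The definition constrains only the explanations. The clauses, their evaluation order and the table predicates are arbitrary.

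If $|w|=L$, then $|E(t)|=2L-1$. The runs on two different trees agree until they give different values to one trial, so their explanations are exclusive. The probability of $E(t)$ is the PCFG probability of $t$. Hence the finite support and exclusiveness conditions of [8] hold. The uniqueness condition holds at any parameters for which derivations terminate almost surely.

### 3.1 A program example

Expand the leftmost node first. Give it the trial-id $[i,h]$, where $i$ is the number of words to its left and $h$ is the number of its proper ancestors with the same $i$. Nodes with the same $i$ form a path, so these ids are distinct. Suppressing the argument that holds $w$, the ground clauses are

$$
\begin{aligned}
G_w&\leftarrow \mathtt q(S,0,L,0),\\
\mathtt q(A,i,i+1,h)&\leftarrow \mathtt{msw}(A,[i,h],w_{i+1}),\\
\mathtt q(A,i,j,h)&\leftarrow \mathtt{msw}(A,[i,h],BC),\ \mathtt q(B,i,k,h+1),\ \mathtt q(C,k,j,0),
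\end{aligned}
$$

with $i<k<j$ and $h\le L-j$. There are $O(N^3L^4)$ of them. Spans shrink, so the graph is acyclic. The atoms of a body depend on disjoint sets of trials, so they are independent. Two different subtrees for one head conflict at the first node where they differ, so the bodies are exclusive.

If the grammar has no left recursion, a non-terminal occurs at most once among the nodes with a given $i$. The trial-id $i$ then suffices and $h$ can be dropped. The mirror-image program handles grammars with no right recursion. This proves:

**Proposition 1.** *Every grammar has a top-down program whose support graphs have size $O(N^3L^4)$ and satisfy the exclusiveness, acyclic support and independent support conditions. If the grammar has no left recursion, or no right recursion, size $O(N^3L^3)$ suffices.*

### 3.2 Further definitions and assumptions

A support graph [8, Eq. 4] lists $G_w$ followed by finitely many table atoms. Under the completion of the program, each is equivalent to a disjunction of *t-explanations*, which are conjunctions of `msw` atoms and later table atoms. The *size* of the graph is the number of atom occurrences in its t-explanations. Each graphical EM iteration visits all of them.

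An *unfolding* chooses a t-explanation for $G_w$ and, recursively, for each occurrence of a table atom. Its *leaves* are its `msw` atoms, counted with multiplicity. Our proof uses only the following property, which the graphs of Sec. 3.1 have.

**Assumption 1.** *The leaves of every unfolding form $E(t)$, without repetition, for some parse $t$ of $w$. Every such $E(t)$ arises in this way.*

This follows from the correctness property asserted in [8, footnote 17], that graphical EM and naive EM compute the same expected counts. By logical equivalence, every unfolding contains an explanation, and every explanation contains the leaf set of an unfolding. In particular, every unfolding has at least $2L-1$ leaves. Take strictly positive parameters and add up the expected counts of all switch values. Naive EM gives $2L-1$. Graphical EM gives an average, with positive weights, of the numbers of leaves of all unfoldings. If the two agree, every unfolding has exactly $2L-1$ leaves. Thus:

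**Lemma 1.** *If graphical EM and naive EM give the same expected counts for a top-down program at one strictly positive parameter vector, then Assumption 1 holds.*

Now let $w=w_1\cdots w_L$ consist of distinct words. An atom $\mathtt{msw}(A,m,w_k)$ *belongs to position $k$*. Every explanation has exactly one atom for each position. The *tag string* of a parse lists the non-terminals directly above $w_1,\dots,w_L$.

Write each t-explanation with binary AND *gates*. The number of gates is at most the size of the graph. An unfolding becomes a binary tree whose internal nodes are labeled by gates. Each internal node divides the leaves into three *parts*: those under its left child, those under its right child, and the rest.

Suppose two unfoldings contain the same gate. Taking one part from the first and the other two parts from the second gives another unfolding. It has one atom per position, so corresponding parts of the two unfoldings hold the same positions. We obtain:

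**Lemma 2.** *Under Assumption 1, let unfoldings for parses $t,t'$ with tag strings $x,x'$ share a gate. Let $P$ be the set of positions in one of its parts. Then there is a parse $t''$ with $E(t'')\subseteq E(t)\cup E(t')$ whose tag string equals $x$ on $P$ and $x'$ outside $P$.*

## 4 Constructing hard parse trees

### 4.1 The grammar

Put $q=2^{144}$. Indices $j$ range over $0,\dots,6$ and are read modulo 7. There are fourteen *arm types* $\lambda_j,\rho_j$, and each arm type $\sigma$ has four symbols $b_\sigma,e_\sigma,0_\sigma,1_\sigma$. The grammar $\Gamma$ has the rules

$$
\begin{aligned}
S&\to F_0K_0F_0, \qquad F_j\to f_jF_j\mid f_jf_j, \qquad K_j\to b_{\lambda_j}H_j\,e_{\rho_j},\\
H_j&\to 0_{\lambda_j}H_j0_{\rho_j}\ \mid\ 1_{\lambda_j}H_j1_{\rho_j}\ \mid\ e_{\lambda_j}I_j\,b_{\rho_j},\\
Y_a&\to Y_aY_c\ \mid\ K_1Y_a\ \mid\ Y_aK_2\mid\cdots\mid Y_aK_6\qquad(1\le a,c\le q).
\end{aligned}
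$$

Here $I_0$ stands for $Y_1$, and $I_j$ stands for $F_j$ when $j\neq0$. The *tags* are the $Y_a$, the *fillers* $f_j$ and the arm symbols. Each tag can also be rewritten to any word. We split each rule of length three with a fresh non-terminal, which gives $q+114$ non-terminals in all. The rules $Y_a\to Y_aY_c$ are called *insertions*.

A tag string derived from $K_j$ is a *bracket $j$*. It consists of a left *arm* $b\,u\,e$ of type $\lambda_j$, an interior, and a right arm $b\,u^R e$ of type $\rho_j$, where $u$ is a bit string and $u^R$ is its reverse. For $j\ne0$ the interior consists of fillers $f_j$. Every parse has exactly one bracket 0, whose interior is a sequence of $Y$-tags and other brackets.

### 4.2 The trees

Fix a strategy $\nu$ and a sufficiently large $L$. Put

$$r=\lceil\log_2L\rceil+2,\qquad n=8\lfloor L/(280r)\rfloor .$$

Divide the first $35nr$ positions into *blocks* of length $r$. *Zone $j$* consists of blocks $5nj+1,\dots,5n(j+1)$.

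Let $y=y_1\cdots y_n$ be a string of $Y$-tags with $|y_i|=r$. Let $p=(p_0,\dots,p_6)\in\{1,\dots,n\}^7$ and $2\le d\le n-3$. These data define a tag string with one bracket of each type. Each arm fills one block, and the bits of bracket $j$ spell $p_j$ in $r-2$ binary digits. Brackets $j$ and $j+1$ meet at *junction $j$*, which starts at block $5nj+4p_j$:

| Junction | First arm | Middle | Second arm |
|---|---|---|---|
| 0 | $\lambda_0$ | empty | $\lambda_1$ |
| 1 | $\rho_1$ | $y_1\cdots y_{d-1}$ | $\lambda_2$ |
| 2 | $\rho_2$ | $y_d$ | $\lambda_3$ |
| 3 | $\rho_3$ | $y_{d+1}$ | $\lambda_4$ |
| 4 | $\rho_4$ | $y_{d+2}$ | $\lambda_5$ |
| 5 | $\rho_5$ | $y_{d+3}\cdots y_n$ | $\lambda_6$ |
| 6 | $\rho_6$ | empty | $\rho_0$ |

Junction $j$ lies inside zone $j$. For $j\neq0$, the positions between junctions $j-1$ and $j$ hold $f_j$. The positions before junction 0 and after junction 6 hold $f_0$. Junctions 1 and 5 are *long* and the others are *short*. The middles of junctions 2, 3 and 4 are the *windows*.

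The *frame* is the part of the parse, words included, outside the subtree for the interior of bracket 0. It depends only on $(p_0,p_6)$. We choose $y$ separately for each frame.

Put $M=nr-1$ and take $c\in\{1,\dots,q\}^M$. Run $\nu$, expanding frame nodes as the frame prescribes. Expand the $k$-th selected $Y$-node by the insertion $Y_a\to Y_aY_{c_k}$, and stop after $M$ insertions. Call this history the *opening*. Its unexpanded $Y$-nodes spell a string $y(c)$ of length $nr$.

The insertions form a binary tree with one of at most $4^M$ shapes. Each node of this tree has the label of its leftmost leaf. So the shape and $y(c)$ determine all the labels, hence the run, hence $c$. There are therefore at least $(q/4)^M=q^{nr}2^{-2nr-142}$ different strings $y(c)$.

Join two indices $i\ne i'$ if $y_i$ and $y_{i'}$ agree at $r/6$ or more offsets. Call $y_i$ *isolated* if $i$ has no neighbor. If at least $n/4$ indices have neighbors, a rooted spanning forest has at least $n/8$ non-roots. We can then describe $y$ by giving:

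- a set of $n/8$ non-roots;
- for each, its parent and $\lceil r/6\rceil$ offsets at which it copies the parent;
- all the remaining letters.

Since $n\le2^r$, the number of such strings is at most

$$2^n\,(2^r2^r)^{n/8}\,q^{nr-nr/48}=q^{nr}2^{\,n-11nr/4}.$$

For large $L$ this is less than $(q/4)^M$. We can thus fix, for each frame, an opening whose string $y$ has fewer than $n/4$ non-isolated blocks.

Call $d\in\{2,\dots,n-3\}$ *good* if $y_d,y_{d+1},y_{d+2}$ are all isolated. At least $n/4-4\ge n/5$ values are good. For each $p$ and each good $d$, complete the opening to a parse $t(p,d)$ with the tag string above. This needs no further insertion: attach $K_1$ before the first $Y$-leaf, and attach $K_2,\dots,K_6$ after the appropriate $Y$-leaves. These parses are the *hard trees*.

Let $t,t'$ be hard trees with the same frame, and let $E(t'')\subseteq E(t)\cup E(t')$. The runs on $t$ and $t'$ begin with the same opening. By induction, so does the run on $t''$. Indeed, after the same history it selects the same trial, and the union contains only one value for that trial. The union contains no insertions beyond those of the opening, and a trial cannot be used twice. So $t''$ makes no further insertion. We have shown:

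**Lemma 3.** *There are at least $n^8/5$ hard trees. If two of them, $t$ and $t'$, have the same frame and $E(t'')\subseteq E(t)\cup E(t')$, then the $Y$-tags of $t''$ spell the string $y$ of that frame.*

The strategy and the trial-ids play no further role.

### 4.3 Mixing two trees

Let $x,x'$ be the tag strings of hard trees $t=t(p,d)$ and $t'=t(p',d')$. Let $P$ and $t''$ be as in Lemma 2, and let $z$ be the tag string of $t''$. Note that $t''$ uses only rules of $\Gamma$, even if the program's grammar has more.

The *core* $C_j$ consists of all positions of junction $j$ of $x$ if the junction is short, and of its two arms if it is long. Let $B_j\subseteq C_{j-1}$ be the arm of bracket $j$ that lies in junction $j-1$ of $x$. A set is *split* by $P$ if it has positions both inside and outside $P$.

**Definition 2.** *$P$* pins *junction $j$ of $x$ if it splits $C_j$, or if it contains $C_j$ and is disjoint from $B_j$.*

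We now determine what pinning forces.

**(a) Brackets.** The first block of zone $j$ holds $f_j$ in both $x$ and $x'$, so $z$ has a bracket of every type. For $j\neq0$, tags of type $\lambda_j$ occur only in zone $j-1$ and tags of type $\rho_j$ only in zone $j$. So there cannot be two brackets $j$. Brackets $1,\dots,6$ are disjoint and contain the first blocks of zones $1,\dots,6$, so they occur in order. Hence $z$ also has seven junctions, each made of two arms with only $Y$-tags between them.

**(b) Arms.** Let the arm of type $\sigma$ fill block $Q$ in $x$ and block $Q'$ in $x'$. If $Q=Q'$, it fills that block in $z$.

Suppose $Q\ne Q'$. The arm of $z$ starts with $b_\sigma$, hence at the first position of $Q$ or $Q'$, say $Q$. It cannot end before the last position of $Q$. It cannot pass that position either, because $z$ holds there either $e_\sigma$ or a tag of another type. So the arm is exactly $Q$, and $z$ has no $\sigma$-tag in $Q'$. It follows that $Q\cup Q'\subseteq P$ and $z$ copies the arm of $x$. In the symmetric case, $Q\cup Q'$ is disjoint from $P$ and $z$ copies the arm of $x'$.

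**(c) Separated arms.** Suppose $P$ contains $C_j$ and is disjoint from $B_j$. By (b), $z$ copies one arm of bracket $j$ from $x$ and the other from $x'$. Their bits must mirror each other, so $p_j=p'_j$.

**(d) Short junctions.** If $p_j=p'_j$, junction $j$ occupies the same blocks in $x$, $x'$ and $z$.

Suppose $p_j\ne p'_j$. The two junctions have at most three blocks each and start at least four blocks apart. So each lies opposite fillers in the other string, and some block between them holds fillers in both strings. By (a), the two arms of the junction of $z$ come from the same string, say $x$. By (b), all four arms lie in $P$. If there are windows, $z$ has $Y$-tags throughout the window of $x$. It has none in the window of $x'$, which lies inside bracket $j$ or $j+1$ of $z$. So both windows lie in $P$ too. In the symmetric case, both junctions are disjoint from $P$.

Consequently, if $P$ splits a short core $C_j$, then $p_j=p'_j$. Also, in every case, a window letter of $x$ inside $P$ reappears at the same offset of the corresponding window of $z$. The same holds for a window letter of $x'$ outside $P$, and every window letter of $z$ arises in one of these two ways.

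For the last two steps, assume that $t$ and $t'$ have the same frame. By Lemma 3 and (b), the windows of $z$ are blocks number $d'',d''+1,d''+2$ of $y$, for some $d''$.

**(e) The index.** If $P$ contains at least $r/2$ window positions of $x$, it contains at least $r/6$ from one window. By (d), $y_{d+h}$ and $y_{d''+h}$ agree at those offsets for some $h\in\{0,1,2\}$. Isolation gives $d''=d$. Likewise, if $P$ omits at least $r/2$ window positions of $x'$, then $d''=d'$.

**(f) Long junctions.** Suppose $d=d'$. By (d), the first window of $z$ equals $y_d$, so $d''=d$ whatever $P$ is. The long junctions of $z$ therefore have the same lengths as those of $x$.

Let $P$ split a long core $C_j$, and suppose $p_j\ne p'_j$. Both arms are displaced by $4(p'_j-p_j)$ blocks in $x'$. By (b), $z$ takes one arm from $x$ and the other from $x'$. This changes the length of the junction, a contradiction.

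Steps (c)–(f) give:

**Lemma 4.** *For hard trees $t(p,d)$ and $t(p',d')$ in the setting of Lemma 2:*

1. *If $P$ pins a short junction $j$ of $x$, then $p_j=p'_j$.*
2. *If the frames agree, $P$ contains at least $r/2$ window positions of $x$, and $P$ omits at least $r/2$ of those of $x'$, then $d=d'$.*
3. *If the frames agree, $d=d'$, and $P$ pins a long junction $j$ of $x$, then $p_j=p'_j$.*

## 5 Complexity

Consider a graph that satisfies Assumption 1 and has $s$ gates. For each hard tree, fix an unfolding with its explanation as leaves. View the unfolding as an undirected tree, and identify each position with the leaf that belongs to it. We look for a node that pins three junctions and also divides the windows.

For a set $C$ of positions, let $\langle C\rangle$ be the smallest subtree containing $C$. Let $T_j$ be $\langle C_j\rangle$, together with the shortest path to $\langle B_j\rangle$ if the two are disjoint. Since $B_j\subseteq C_{j-1}$, the subtree $T_j$ meets $T_{j-1}$.

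At every internal node of the unfolding that lies in $T_j$, some part pins junction $j$. If the node lies in $\langle C_j\rangle$, some part splits $C_j$. Otherwise the part in the direction of $\langle C_j\rangle$ contains $C_j$ and is disjoint from $B_j$.

Let $T_*$ be the set of nodes $v$ such that every component left by deleting $v$ omits at least $r/2$ of the $3r$ window positions. It contains no leaf. It is also connected. Indeed, let $v$ lie strictly between $u,u'\in T_*$. Each component at $v$ avoids $u$ or $u'$, and so lies within a component at that node.

Each window has a centroid, a node whose deletion leaves at most half of that window in each component. This node lies in $T_*$ and in the subtree spanned by the window. So $T_*$ meets $T_2$, $T_3$ and $T_4$.

It follows that the four subtrees

$$T_0\cup T_1\cup T_2,\qquad T_3,\qquad T_4\cup T_5\cup T_6,\qquad T_*$$

meet pairwise. Pairwise intersecting subtrees of a tree have a common node, and we choose one, $v$. It is internal. Its parts pin junctions $i$, $3$ and $k$, for some $i\in\{0,1,2\}$ and $k\in\{4,5,6\}$. A part with the most window positions contains at least $r$ of them and omits at least $r/2$.

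The *signature* of the hard tree records the gate at $v$, the indices $i$ and $k$, and which part this last one is. There are at most $27s$ signatures.

Suppose that two hard trees have the same signature and agree on the four coordinates $p_j$ with $j\notin\{i,3,k\}$. By Lemma 4(1), they agree at every short junction. This includes junctions 0 and 6, so they have the same frame. Lemma 4(2) now gives $d=d'$, and Lemma 4(3) gives agreement at the pinned long junctions. The two trees are therefore equal.

Each signature thus belongs to at most $n^4$ hard trees. By Lemma 3, $27s\,n^4\ge n^8/5$, that is, $s\ge n^4/135$. Since $n=\Theta(L/\log L)$, we have proved:

**Theorem 1.** *Let a program sample top-down any grammar that contains $\Gamma$ and has the same start symbol, for instance the full grammar with $N\ge2^{144}+114$. Let $w$ consist of $L$ distinct words. Every support graph for $G_w$ that satisfies Assumption 1 has size*

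$$\Omega(L^4/\log^4L),$$

*with an absolute implied constant. In particular, whenever graphical EM computes the expected counts of naive EM, each iteration takes at least this much time.*

The large value of $q$ served only to find isolated blocks against an arbitrary expansion order. If the strategy always expands the leftmost node, then $y(c)=Y_1Y_{c_M}\cdots Y_{c_1}$ can be any string that starts with $Y_1$. Take $q=7$ and $r=\lceil C\log L\rceil$ for a large constant $C$. Two random blocks agree at $r/7$ offsets on average. By Hoeffding's inequality and a union bound, some string has all its blocks isolated, and renaming letters makes it start with $Y_1$. The rest of the proof is unchanged.

**Corollary 1.** *For leftmost strategies, with a counter or any other trial-ids, Theorem 1 holds for the full grammar with $N\ge121$.*

The bound also extends to knowledge compilation. Suppose the full grammar has a word $\#$ that is absent from $w$. Consider an AND/OR circuit over `msw` atoms that is *decomposable* [5], meaning that the inputs of each AND mention disjoint trials. Suppose it is true in exactly those assignments of one value to each trial under which $\nu$ derives $w$.

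Complete any unfolding to an assignment by giving all other trials the value $\#$. The run derives $w$ and so reads no $\#$. Hence the unfolding contains some $E(t)$. Conversely, $E(t)$ completed by $\#$ satisfies an unfolding, whose atoms with values other than $\#$ must then be exactly $E(t)$.

Now replace the $\#$-atoms by *true*. At each OR, keep only the inputs whose minimum number of `msw` leaves is least. The remaining unfoldings are exactly those with $2L-1$ leaves, so Assumption 1 holds.

**Corollary 2.** *For the full grammar and sentence of Theorem 1, with one additional word in the vocabulary, and for any strategy, every decomposable circuit over `msw` atoms for the event "$w$ is derived" has size $\Omega(L^4/\log^4L)$.*

## 6 Conclusion

For programs that sample a PCFG top-down with explicit trial-ids, the optimal worst-case size of a correct support graph lies between $\Omega(L^4/\log^4L)$ and $O(L^4)$, when $N$ is a sufficiently large constant and the vocabulary is unrestricted. Anonymous draws give $O(L^3)$. For these programs, dropping trial-ids is therefore an asymptotic saving that no naming scheme or tabulation can match.

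The theorem does not cover programs that change the parameterization of the grammar, or that reassign drawn rules to other nodes afterwards. Whether such reassignment can restore the cubic bound remains open, as do the case of a fixed vocabulary and the exact logarithmic factor.
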